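# A short proof of second-order sufficient conditions for an optimal control problem with nonlocal radiation interface conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of C. Meyer on a box-constrained, Tikhonov-regularized control problem for conductive-radiative heat transfer in three dimensions. Under his assumptions, which include a nondegeneracy condition on the linearized state equation, we prove that coercivity of the second derivative on the $\tau$-critical cone of a stationary control, in any $L^q$-norm with $1\le q\le 2$, implies $L^2$-quadratic growth in an $L^2$-neighborhood. This contains his theorem for all exponents. The proof is direct. It uses no formula for the second derivative, no remainder estimate in a weaker norm, and no weak limits.

**Mathematics Subject Classification.** 49K20, 35J65, 80M50.

**Keywords and phrases.** Optimal control, nonlocal radiation, second-order sufficient conditions, strongly active sets.

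## 1. Introduction

When semiconductor crystals are grown by sublimation, the result depends on the temperature gradient in a gas-filled cavity $\Omega_{\rm g}$ surrounded by a heated crucible $\Omega_{\rm s}$. The cavity wall $\Gamma_{\rm r}$ exchanges heat with itself by radiation, and the outer surface $\Gamma_0$ radiates into the environment. Steering the gradient of the temperature $y$ by a heat source $u$ leads to the following problem of Meyer, Philip and Tröltzsch [11]:

$$
\text{(P)}\quad\left\{
\begin{aligned}
&\text{minimize}&& J(y,u):=\frac12\int_{\Omega_{\rm g}}|\nabla y-z|^2\,dx+\frac\nu2\int_{\Omega_{\rm s}}u^2\,dx\\
&\text{subject to}&& -\operatorname{div}(\kappa_{\rm s}\nabla y)=u\ \text{ in }\Omega_{\rm s},\qquad -\operatorname{div}(\kappa_{\rm g}\nabla y)=0\ \text{ in }\Omega_{\rm g},\\
&&& \kappa_{\rm g}(\partial_{n_{\rm r}}y)_{\rm g}-\kappa_{\rm s}(\partial_{n_{\rm r}}y)_{\rm s}=G(\sigma|y|^3y)\ \text{ on }\Gamma_{\rm r},\\
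&&& \kappa_{\rm s}\,\partial_{n_0}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4\ \text{ on }\Gamma_0,\\
&\text{and}&& u_a\le u\le u_b\ \text{ a.e. in }\Omega_{\rm s}.
\end{aligned}\right.
$$

Here $n_{\rm r}$ and $n_0$ are the unit normals pointing out of $\Omega_{\rm s}$, and $G$ is a nonlocal linear operator.

Meyer [10, Th. 5.5] proved that a second-order condition in $L^q$, which accounts for strongly active sets, gives $L^q$-quadratic growth in an $L^s$-neighborhood. His exponents are $2\le s\le\infty$ and $q=2s/(s+1)$, with $q=2$ for $s=\infty$. The proof follows Casas, Tröltzsch and Unger [4] and Tröltzsch and Wachsmuth [16]. Most of it is spent on a Taylor remainder estimate in $L^q$, which requires a study of the linearized and adjoint equations at all nearby controls.

It is now well understood that a Tikhonov term can remove this two-norm discrepancy. See Casas and Tröltzsch [2, 3], and also Bonnans [1] and Christof and Wachsmuth [6] for the role of Legendre forms. Meyer and Yousept [12] obtained local optimality in $L^2$ for a state-constrained variant of (P), and Vexler [17] recently treated nonmonotone equations with singular linearizations. We therefore do not claim $L^2$-growth as a new phenomenon. The shortest earlier route to Meyer's theorem that we know is that of [2]. One proves that the reduced functional is twice differentiable and verifies weak continuity properties of its second derivative. Then one argues by contradiction, passing to a weak limit of normalized increments and showing that this limit is a critical direction.

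Our proof keeps only the first of these steps and carries it out in $L^{12/7}$ instead of $L^2$, which takes no additional work. The second derivative of the tracking term is then bounded on $L^{12/7}$ simply because it is a Fréchet derivative, so it never has to be computed. Since $12/7<2$, this bound gives the elementary inequality (6.1). Two applications of (6.1) and the ordinary Taylor formula in $L^2$ finish the proof.

The individual tools are known. Strongly active sets go back to Dontchev *et al.* [7]. Splitting the increment along such a set and absorbing errors into the first-order term is done in [4, 10, 16], and a related absorption is used for bang-bang controls in [5]. That a Tikhonov term improves coercivity from a weak norm to $L^2$ is also known, see [3]. The $L^\infty$-estimate below is Stampacchia's [14], and its combination with the Fredholm alternative and the implicit function theorem follows [10, 11]. For local semilinear equations, differentiability on $L^m$ with $m>n/2$ is standard, see *e.g.* [8, Th. 2.3]. Our contribution is the observation that this spare integrability replaces both the remainder analysis of [10] and the indirect argument.

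Sections 2 and 3 fix the setting and quote the well-posedness of the state equation. Section 4 proves differentiability. The main theorem is stated in Section 5 and proved in Sections 6 and 7. No result of [10] is used.

## 2. The mathematical setting

**Assumption 1.** The domain $\Omega\subset\mathbb R^3$ is bounded and simply connected, with Lipschitz boundary $\Gamma_0$. The subdomain $\Omega_{\rm g}$ is simply connected, $\overline\Omega_{\rm g}\subset\Omega$, and $\Gamma_{\rm r}=\partial\Omega_{\rm g}$ is a closed Lipschitz surface, piecewise $C^1$ with Hölder continuous normal. We put $\Omega_{\rm s}=\Omega\setminus\overline\Omega_{\rm g}$. The conductivity $\kappa\in L^\infty(\Omega)$, with restrictions $\kappa_{\rm s}$ and $\kappa_{\rm g}$, satisfies $\kappa\ge\kappa_{\min}>0$. The emissivity $\varepsilon\in L^\infty(\Gamma_0\cup\Gamma_{\rm r})$ satisfies $0<\varepsilon_{\min}\le\varepsilon\le1$, and $\sigma>0$ is constant.

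**Assumption 2.** We have $\nu>0$, $z\in L^2(\Omega_{\rm g})^3$, and $y_0\in L^{16}(\Gamma_0)$ with $y_0\ge\vartheta$ for a constant $\vartheta>0$. The bounds belong to $L^t(\Omega_{\rm s})$ for some $t\ge2$ and satisfy $0\le u_a<u_b$ a.e.

These are the assumptions of [10], except that $t\ge q/(q-1)\ge 2$ is required there.

**Notation.** We write $\Gamma=\Gamma_{\rm r}\cup\Gamma_0$ and $U_{ad}=\{u\in L^t(\Omega_{\rm s}): u_a\le u\le u_b\}$. The norm of $L^m(\Omega_{\rm s})$ is $\|\cdot\|_m$, and $c$ is a generic positive constant. Trace operators are not displayed. We use the Banach spaces

$$V=\{v\in H^1(\Omega): v|_\Gamma\in L^5(\Gamma)\},\qquad V^\infty=H^1(\Omega)\cap L^\infty(\Omega).$$

Since traces commute with truncation, $\|v\|_{L^\infty(\Gamma)}\le\|v\|_{L^\infty(\Omega)}$ for $v\in V^\infty$. In particular, $V^\infty\subset V$. By the Sobolev and trace theorems [13, Chap. 2], the maps

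$$H^1(\Omega)\to L^6(\Omega),\qquad W^{1,4/3}(\Omega)\to L^{12/5}(\Omega),\qquad W^{1,4/3}(\Omega)\to L^{3/2}(\Gamma)\tag{2.1}$$

are continuous, and the trace $H^1(\Omega)\to L^3(\Gamma)$ is compact.

## 3. The semilinear state equation

The radiation operator is $G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$, where $K$ is the integral operator on $\Gamma_{\rm r}$ whose kernel is the view factor of the cavity [15]. A state for the control $u$ is a function $y\in V$ such that, for all $v\in V$,

$$\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+\int_{\Gamma_{\rm r}}G(\sigma|y|^3y)\,v\,ds+\int_{\Gamma_0}\varepsilon\sigma|y|^3y\,v\,ds=\int_{\Omega_{\rm s}}uv\,dx+\int_{\Gamma_0}\varepsilon\sigma y_0^4\,v\,ds.\tag{3.1}$$

The following published facts are all that we need about the model. They are also the starting point of [10].

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

(a) ([15, Lem. 6], [9, Lem. 8]) *$G$ is a bounded linear operator on $L^m(\Gamma_{\rm r})$ for $1\le m\le\infty$.*

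(b) ([9, Th. 2]) *For every $u\in L^2(\Omega_{\rm s})$, equation (3.1) has exactly one solution $y=S(u)$ in $V$.*

(c) ([11, Ths. 4.2 and 4.3]) *If $u\in U_{ad}$, then $S(u)\in V^\infty$, and $S(u)\ge\vartheta$ a.e. in $\Omega$ and on $\Gamma$.*

The reduced functional is $j(u):=J(S(u),u)$.

## 4. First-order optimality conditions

From now on, fix $\bar u\in U_{ad}$ and $\bar y=S(\bar u)$. Since $\bar y$ is bounded and $\bar y\ge\vartheta$ on $\Gamma_0$, the form

$$a[y,v]:=\int_\Omega\kappa\nabla y\cdot\nabla v\,dx+4\int_{\Gamma_0}\varepsilon\sigma\bar y^3\,y\,v\,ds$$

is bounded and coercive on $H^1(\Omega)$. For $h\in L^{12/7}(\Omega_{\rm s})$ and $g\in L^2(\Gamma)$, let $R(h,g)\in H^1(\Omega)$ be the Lax–Milgram solution $y$ of

$$a[y,v]=\int_{\Omega_{\rm s}}hv\,dx+\int_\Gamma gv\,ds\qquad\forall\,v\in H^1(\Omega).\tag{4.1}$$

Functions given on $\Gamma_{\rm r}$ are extended by zero to $\Gamma$. The last standing hypothesis is again that of [10].

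**Assumption 3.** The operator $\xi\mapsto R\big(0,4\sigma G(\bar y^3\xi)\big)\big|_{\Gamma_{\rm r}}$ on $L^2(\Gamma_{\rm r})$ does not have the eigenvalue $-1$.

The next lemma is Stampacchia's estimate [14]. We include its proof because some of the data lie on an interior surface.

**Lemma 4.1.** *Under Assumptions 1 and 2, $R$ is bounded from $L^{12/7}(\Omega_{\rm s})\times L^3(\Gamma)$ to $V^\infty$.*

*Proof.* Let $\|h\|_{12/7}+\|g\|_{L^3(\Gamma)}\le1$ and $y=R(h,g)$. By (2.1), the right-hand side of (4.1) is at most $c\|v\|_{W^{1,4/3}(\Omega)}$, so $\|y\|_{H^1(\Omega)}\le c$. For $k\ge0$, put $v=(y-k)^+$ and $\mu(k)=|\{y>k\}|$. Then Hölder's inequality gives

$$\|v\|_{H^1(\Omega)}^2\le c\,a[v,v]\le c\,a[y,v]\le c\,\|v\|_{W^{1,4/3}(\Omega)}\le c\,\mu(k)^{1/4}\|v\|_{H^1(\Omega)}.$$

Hence there is a constant $c_0$ such that

$$(l-k)\,\mu(l)^{1/6}\le\|v\|_{L^6(\Omega)}\le c_0\,\mu(k)^{1/4}\qquad\text{for } l>k\ge0.$$

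With $\Lambda=8c_0|\Omega|^{1/12}$ and $k_n=(1-2^{-n})\Lambda$, induction yields $\mu(k_n)\le2^{-12n}|\Omega|$. Thus $y\le\Lambda$ a.e. The same argument applies to $-y$. □

The adjoint equation for $p\in H^1(\Omega)$ is

$$a[v,p]+4\int_{\Gamma_{\rm r}}\sigma G(\bar y^3v)\,p\,ds=\int_{\Omega_{\rm g}}(\nabla\bar y-z)\cdot\nabla v\,dx\qquad\forall\,v\in H^1(\Omega).\tag{4.2}$$

**Theorem 4.2.** *Under Assumptions 1–3, there are an open ball $\mathcal B$ around $0$ in $L^{12/7}(\Omega_{\rm s})$ and a $C^\infty$-function $f:\mathcal B\to\mathbb R$ such that*

$$j(\bar u+h)=f(h)+\frac\nu2\|\bar u+h\|_2^2\qquad\forall\,h\in\mathcal B\cap L^2(\Omega_{\rm s}).\tag{4.3}$$

*In particular, $j$ is smooth near $\bar u$ in $L^2(\Omega_{\rm s})$. If $p$ solves (4.2), then $j'(\bar u)h=\int_{\Omega_{\rm s}}(p+\nu\bar u)\,h\,dx$.*

*Proof.* For $w\in V^\infty$, define

$$N(w):=\begin{cases}\sigma G\big((\bar y+w)^4-\bar y^4\big)&\text{on }\Gamma_{\rm r},\\ \varepsilon\sigma\big((\bar y+w)^4-\bar y^4-4\bar y^3w\big)&\text{on }\Gamma_0,\end{cases}\qquad F(w):=w+R(0,N(w)).$$

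By Theorem 3.1(a) and Lemma 4.1, $F:V^\infty\to V^\infty$ is a continuous polynomial map, hence smooth. We have $F(0)=0$ and $F'(0)=I+T$, where $Tw=R\big(0,4\sigma G(\bar y^3w)\big)$.

The operator $T$ is compact, since it factors through the trace into $L^3(\Gamma_{\rm r})$. If $w+Tw=0$, then $w|_{\Gamma_{\rm r}}=0$ by Assumption 3, and so $w=-Tw=0$. By the Fredholm alternative, $F'(0)$ is invertible. The inverse function theorem and Lemma 4.1 now give a ball $\mathcal B\subset L^{12/7}(\Omega_{\rm s})$ and a smooth map $w:\mathcal B\to V^\infty$ with

$$w(0)=0,\qquad F(w(h))=R(h,0),\qquad\|w(h)\|_{L^\infty(\Omega)}<\vartheta.$$

The middle identity means that

$$a[w(h),v]+\int_\Gamma N(w(h))\,v\,ds=\int_{\Omega_{\rm s}}hv\,dx\qquad\forall\,v\in H^1(\Omega).\tag{4.4}$$

Add (4.4) to the state equation for $\bar y$. Since $\bar y+w(h)>0$ on $\Gamma$, the sum is (3.1) for the pair $(\bar y+w(h),\bar u+h)$. By uniqueness, $S(\bar u+h)=\bar y+w(h)$ for $h\in\mathcal B\cap L^2(\Omega_{\rm s})$. Hence (4.3) holds with

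$$f(h):=\tfrac12\|\nabla(\bar y+w(h))-z\|^2_{L^2(\Omega_{\rm g})}.$$

Finally, let $\eta=w'(0)h$. Use (4.2) with $v=\eta$, and then the derivative of (4.4) at $0$ with $v=p$:

$$f'(0)h=\int_{\Omega_{\rm g}}(\nabla\bar y-z)\cdot\nabla\eta\,dx=a[\eta,p]+4\int_{\Gamma_{\rm r}}\sigma G(\bar y^3\eta)\,p\,ds=\int_{\Omega_{\rm s}}ph\,dx.\qquad\square$$

We call $\bar u$ *stationary* if it satisfies the first-order conditions of [10, 11]. That is, there is a solution $p$ of (4.2) such that $\bar u(x)$ is the projection of $-p(x)/\nu$ onto $[u_a(x),u_b(x)]$ for almost every $x\in\Omega_{\rm s}$. The projection formula implies

$$(p+\nu\bar u)(u-\bar u)\ge0\quad\text{a.e. in }\Omega_{\rm s},\qquad\forall\,u\in U_{ad}.\tag{4.5}$$

## 5. Second-order sufficient conditions

**Definition 5.1.** For a stationary control $\bar u$ and $\tau>0$, the *strongly active set* and the *$\tau$-critical cone* are

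$$A_\tau:=\{x\in\Omega_{\rm s}:|p(x)+\nu\bar u(x)|\ge\tau\},$$

$$C_\tau(\bar u):=\{v\in L^t(\Omega_{\rm s}): v=0\text{ on }A_\tau,\ \ v\ge0\text{ where }\bar u=u_a,\ \ v\le0\text{ where }\bar u=u_b\}.$$

The second-order condition, with $\delta>0$, $\tau>0$ and an exponent $q$, reads

$$\text{(SSC)}\qquad j''(\bar u)v^2\ge\delta\|v\|_q^2\qquad\forall\,v\in C_\tau(\bar u).$$

**Theorem 5.2.** *Let Assumptions 1–3 hold, let $\bar u$ be stationary, and let* (SSC) *hold for some $\delta>0$, $\tau>0$ and $q\in[1,2]$. Then there are $\bar\varepsilon,\bar\sigma>0$ such that*

$$j(u)\ge j(\bar u)+\bar\sigma\|u-\bar u\|_2^2\qquad\text{for all }u\in U_{ad}\text{ with }\|u-\bar u\|_2\le\bar\varepsilon.$$

For $q\le2\le s$ we have $\|\cdot\|_q\le c\|\cdot\|_2$ and $\|\cdot\|_2\le c\|\cdot\|_s$. Meyer's result [10, Th. 5.5] therefore follows at once, for his whole range of exponents.

**Corollary 5.3.** *Let $s\in[2,\infty]$ and $q=2s/(s+1)$, with $q=2$ if $s=\infty$. Let Assumptions 1–3 hold, and let $\bar u$ be stationary and satisfy* (SSC) *for this $q$ and some $\delta,\tau>0$. Then there are $\bar\varepsilon,\bar\sigma>0$ such that*

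$$j(u)\ge j(\bar u)+\bar\sigma\|u-\bar u\|_q^2\qquad\text{for all }u\in U_{ad}\text{ with }\|u-\bar u\|_s\le\bar\varepsilon.$$

## 6. An auxiliary result

Put $b:=f''(0)$. By Theorem 4.2, this is a bounded symmetric bilinear form on $L^{12/7}(\Omega_{\rm s})$, and

$$j''(\bar u)h^2=\nu\|h\|_2^2+b[h,h].$$

**Lemma 6.1.** *Under Assumptions 1–3, for every $\alpha>0$ there is $c_\alpha>0$ such that*

$$|b[h,k]|\le\big(\alpha\|h\|_2+c_\alpha\|h\|_1\big)\|k\|_2\qquad\forall\,h,k\in L^2(\Omega_{\rm s}).\tag{6.1}$$

*Proof.* By Hölder's inequality,
$$|b[h,k]|\le c\|h\|_{12/7}\|k\|_{12/7}\le c\|h\|_1^{1/6}\|h\|_2^{5/6}\|k\|_2.$$
Now apply Young's inequality. □

## 7. Proof of Theorem 5.2

Let $u\in U_{ad}$. Split $h:=u-\bar u$ into $h_1:=h\chi_{A_\tau}$ and $h_0:=h-h_1$. Then $h_0\in C_\tau(\bar u)$ and $\|h\|_2^2=\|h_0\|_2^2+\|h_1\|_2^2$. All constants below are independent of $u$.

*(i) The first derivative.* Theorem 4.2 and (4.5) give

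$$j'(\bar u)h=\int_{\Omega_{\rm s}}|p+\nu\bar u|\,|h|\,dx\ge\tau\|h_1\|_1.\tag{7.1}$$

*(ii) The second derivative.* By (6.1) with $\alpha=\nu/4$ and Young's inequality,

$$\nu\|h_0\|_2^2=j''(\bar u)h_0^2-b[h_0,h_0]\le j''(\bar u)h_0^2+\frac\nu2\|h_0\|_2^2+c\|h_0\|_1^2.$$

By (SSC), $\|h_0\|_1^2\le c\|h_0\|_q^2\le c\,j''(\bar u)h_0^2$. Hence $j''(\bar u)h_0^2\ge\gamma\|h_0\|_2^2$ for a constant $\gamma\in(0,\nu]$.

Now use (6.1) with $\alpha=\gamma/8$, together with $\|h_1\|_2\le\|h\|_2$ and $\|h+h_0\|_2\le2\|h\|_2$:

$$
\begin{aligned}
j''(\bar u)h^2&=j''(\bar u)h_0^2+\nu\|h_1\|_2^2+b[h_1,h+h_0]\\
&\ge\frac{3\gamma}4\|h\|_2^2-2c_{\gamma/8}\|h_1\|_1\|h\|_2.
\end{aligned}\tag{7.2}
$$

*(iii) Quadratic growth.* By Taylor's formula in $L^2(\Omega_{\rm s})$, there is $\bar\varepsilon\in(0,\tau/c_{\gamma/8}]$ such that the second-order remainder of $j$ at $\bar u$ is at most $\frac\gamma8\|h\|_2^2$ in modulus whenever $\|h\|_2\le\bar\varepsilon$. For such $h$, (7.1) and (7.2) yield

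$$j(u)-j(\bar u)\ge\big(\tau-c_{\gamma/8}\|h\|_2\big)\|h_1\|_1+\Big(\frac{3\gamma}8-\frac\gamma8\Big)\|h\|_2^2\ge\frac\gamma4\|h\|_2^2.$$

This is the assertion, with $\bar\sigma=\gamma/4$. □

**Remark 7.1.** The state equation enters Sections 6 and 7 only through Theorem 4.2. The argument therefore applies to any box-constrained problem on a finite measure space whose objective is $\frac\nu2\|u\|_2^2$, with $\nu>0$, plus a functional of class $C^2$ near $\bar u$ in $L^m$ for some $m\in[1,2)$. Only the interpolation exponents in the proof of Lemma 6.1 change.
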